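# A short convergence proof for a spectral conjugate gradient method for continuous monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shi Lei proved that a spectral conjugate gradient projection method for convex constrained equations $F(x)=0$ either terminates or satisfies $\liminf_{k\to\infty}\|F(x_k)\|=0$, provided that $F$ is monotone and Lipschitz continuous on $\mathbb{R}^n$ and a solution exists. We give a short, self-contained proof that needs only continuity in place of Lipschitz continuity. If the residuals stayed away from zero, one fixed step-size would pass the line search at every iteration. Every iteration would then lower the squared distance to a solution by at least a fixed amount, which is impossible. Under the same hypotheses, any infinite sequence of iterates converges to a solution.

**KEYWORDS:** monotone equations, spectral conjugate gradient method, hyperplane projection, backtracking, global convergence

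**MSC2010:** 90C30 65K05

## INTRODUCTION

Let $\Omega\subseteq\mathbb{R}^n$ be nonempty, closed and convex. We are concerned with the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

in which $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^{\mathrm T}(x-y)\geqslant 0,\qquad \forall\,x,y\in\mathbb{R}^n. \tag{2}$$

Many methods for (1) rest on the hyperplane projection of Solodov and Svaiter [1]. Zhang and Zhou [2] combined it with spectral gradient directions, and Li and Li [3] and Liu and Li [4] with conjugate gradient directions. Shi Lei [5] used a spectral form of the direction of Rivaie et al [6]. The main result there (Theorem 1 of [5]) is that $\liminf_{k\to\infty}\|F(x_k)\|=0$ for every infinite run, when $F$ is also Lipschitz continuous and (1) is solvable. General frameworks for such methods were developed by Gonçalves and Menezes [7] and by Ou and Li [8].

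Two styles of convergence proof are common. The first estimates directions and step-sizes in terms of a Lipschitz constant. The proof in [5] is of this kind. Kimiaei et al [9] obtain convergence rates in the Lipschitz setting for methods with safeguarded directions.

The second style uses compactness. Jin et al [10] assume sufficient descent and $\|d_k\|\leqslant C\|F(x_k)\|$ for the directions $d_k$, and prove that the trial displacements tend to zero. They then pass to the limit in the last rejected line search test, along convergent subsequences of iterates and directions. Hamiss et al [11] use the same subsequence argument for another spectral direction. These are the proofs closest to ours.

Here we prove the theorem of [5], without the Lipschitz hypothesis, by a shorter route. The usual lemma on termination of the line search is stated for a bounded set of points and directions, rather than for one point and one direction. Its proof is no longer than before, and it replaces the analysis of rejected steps and the limit lemmas. The bound $\|d_k\|\leqslant C\|F(x_k)\|$ is not needed either.

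The ingredients are classical. Lemma 2 and the argument for Corollary 1 come from [1]. Uniform decrease under backtracking is a standard idea for descent methods, see Polak [12]. Bounding conjugate gradient directions under the hypothesis that convergence fails is also standard, see Gilbert and Nocedal [13] and, for equations, [3]. Our contribution is the shorter argument assembled from them, and the weaker hypothesis that it gives for this method.

We write $\|\cdot\|$ for the Euclidean norm, $F_k$ for $F(x_k)$, and $S$ for the solution set of (1).

## ALGORITHM

We recall the method of [5]. Its directions are

$$d_0=-F_0,\qquad d_k=-\theta_kF_k+\beta_kd_{k-1}\quad(k\geqslant1), \tag{3}$$

with

$$\beta_k=\frac{F_k^{\mathrm T}(F_k-F_{k-1})}{\|d_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{F_k^{\mathrm T}d_{k-1}}{\|F_k\|^2}. \tag{4}$$

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. It is nonexpansive and fixes $\Omega$, so

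$$\|P_\Omega[x]-y\|\leqslant\|x-y\|,\qquad \forall\,x\in\mathbb{R}^n,\ y\in\Omega. \tag{5}$$

**Algorithm 1** ([5])

**Step 1:** Take $x_0\in\mathbb{R}^n$ and $\rho,\sigma\in(0,1)$, and put $k=0$.

**Step 2:** Terminate if $x_k\in S$. If not, form $d_k$ from (3) and (4).

**Step 3:** Let $\alpha_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which

$$-F(x_k+td_k)^{\mathrm T}d_k\geqslant\sigma t\|d_k\|^2, \tag{6}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4:** Terminate if $z_k\in S$. If not, put

$$x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)],\qquad \lambda_k=\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 5:** Increase $k$ by one and return to Step 2.

**Remark 1** If $F_0=0$ and $x_0\notin\Omega$, then $\lambda_0=0/0$ and the method generates no sequence. We exclude this one degenerate start. Any other $x_0$, feasible or not, is allowed. Since $x_k\in\Omega$ for $k\geqslant1$, we have $F_k\neq0$ whenever Step 2 does not terminate.

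**Remark 2** For $k\geqslant1$, formulas (3) and (4) say that

$$d_k=-F_k+\beta_k\Big(d_{k-1}-\frac{F_k^{\mathrm T}d_{k-1}}{\|F_k\|^2}F_k\Big),$$

a form used by Cheng [14]. The vector in parentheses is the component of $d_{k-1}$ orthogonal to $F_k$. Hence, for all $k\geqslant0$,

$$-F_k^{\mathrm T}d_k=\|F_k\|^2,\qquad \|d_k\|\geqslant\|F_k\|>0. \tag{7}$$

That component has norm at most $\|d_{k-1}\|$. So for $k\geqslant1$, the Cauchy–Schwarz inequality and $\|d_{k-1}\|\geqslant\|F_{k-1}\|$ give

$$\|d_k\|\leqslant\|F_k\|+|\beta_k|\,\|d_{k-1}\|\leqslant\|F_k\|\Big(1+\frac{\|F_k-F_{k-1}\|}{\|F_{k-1}\|}\Big). \tag{8}$$

## GLOBAL CONVERGENCE

We work under the following hypothesis. It is Assumption A of [5] with Lipschitz continuity and the convexity of $S$ left out.

**Assumption A** The mapping $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and satisfies (2), and $S\neq\emptyset$.

**Lemma 1** *Suppose that $F$ is continuous and $\mu>0$. Let $B$ be a bounded set of pairs $(x,d)\in\mathbb{R}^n\times\mathbb{R}^n$, each satisfying $-F(x)^{\mathrm T}d\geqslant\mu^2$. Then there is one $\tau\in\{1,\rho,\rho^2,\dots\}$ such that*

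$$-F(x+\tau d)^{\mathrm T}d\geqslant\sigma\tau\|d\|^2,\qquad\forall\,(x,d)\in B.$$

*Proof:* The mapping $F$ is uniformly continuous on bounded sets. Therefore, as $t\downarrow0$,

$$-F(x+td)^{\mathrm T}d-\sigma t\|d\|^2\ \longrightarrow\ -F(x)^{\mathrm T}d\geqslant\mu^2$$

uniformly on $B$. Take $\tau=\rho^i$ with $i$ large. □

By (7), Lemma 1 applies to the single pair $(x_k,d_k)$, so $\alpha_k$ exists. Multiplying (6) by $t=\alpha_k$ gives

$$F(z_k)^{\mathrm T}(x_k-z_k)\geqslant\sigma\alpha_k^2\|d_k\|^2>0. \tag{9}$$

Thus $F(z_k)\neq0$ and $\lambda_k>0$, and every step of Algorithm 1 is well defined.

**Lemma 2** *Under Assumption A, consecutive iterates of Algorithm 1 satisfy, for every $x^*\in S$,*

$$\|x_{k+1}-x^*\|^2\leqslant\|x_k-x^*\|^2-\lambda_k^2\|F(z_k)\|^2. \tag{10}$$

*Proof:* Since $F(x^*)=0$, (2) gives $F(z_k)^{\mathrm T}(z_k-x^*)\geqslant0$. Hence

$$F(z_k)^{\mathrm T}(x_k-x^*)\geqslant F(z_k)^{\mathrm T}(x_k-z_k)=\lambda_k\|F(z_k)\|^2.$$

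By (5),

$$\|x_{k+1}-x^*\|^2\leqslant\|x_k-x^*\|^2-2\lambda_kF(z_k)^{\mathrm T}(x_k-x^*)+\lambda_k^2\|F(z_k)\|^2.$$

As $\lambda_k>0$, these two inequalities give (10). □

**Theorem 1** *Under Assumption A, Algorithm 1 either terminates at a solution of (1) or generates an infinite sequence $\{x_k\}$ with*

$$\liminf_{k\to\infty}\|F_k\|=0.$$

*Proof:* Both termination tests return a point of $S$, so let the sequence be infinite, and fix $x^*\in S$. By (10), $\{x_k\}$ is bounded, and hence so is $\{F_k\}$.

Assume that the lower limit is positive. No $F_k$ vanishes, so $\|F_k\|\geqslant\mu$ for some $\mu>0$ and all $k$. Then $\{d_k\}$ is bounded by (8). In view of (7), Lemma 1 applies to $B=\{(x_k,d_k):k\geqslant0\}$. It provides one step-size $\tau>0$ that passes the test (6) at every iteration, so

$$\tau\leqslant\alpha_k\leqslant1,\qquad\forall\,k\geqslant0.$$

The points $z_k=x_k+\alpha_kd_k$ are bounded, so $\|F(z_k)\|\leqslant M$ for some $M>0$. Now (9) and (7) yield

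$$\lambda_k\|F(z_k)\|=\frac{F(z_k)^{\mathrm T}(x_k-z_k)}{\|F(z_k)\|}\geqslant\frac{\sigma\tau^2\mu^2}{M}=:\delta>0.$$

By (10), $\|x_k-x^*\|^2\leqslant\|x_0-x^*\|^2-k\delta^2$. The right-hand side is negative for large $k$, a contradiction. □

Theorem 1 contains the main theorem of [5]. A standard further step gives convergence of the iterates.

**Corollary 1** *Under Assumption A, every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a point of $S$. In particular, $\|F_k\|\to0$.*

*Proof:* By Theorem 1 and the boundedness of $\{x_k\}$, some subsequence converges to a point $\bar x$ with $F(\bar x)=0$. Since $\Omega$ is closed and contains $x_k$ for $k\geqslant1$, we have $\bar x\in S$. By (10) with $x^*=\bar x$, the sequence $\{\|x_k-\bar x\|\}$ is nonincreasing. It has a subsequence tending to zero, so $x_k\to\bar x$, and $F_k\to0$ by continuity. □

## COMPARISON WITH EARLIER PROOFS

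The algorithm is unchanged, so we refer to [5] for numerical experiments and compare the proofs instead. Table 1 lists the steps of the proof in [5], of the compactness proof in [10], and of the proof above. The scheme in [10] is more general, and we count only the part of its proof that concerns unaccelerated iterations (Lemma 4.2, Case I, and Theorem 4.1).

**Table 1** Steps used to prove $\liminf_{k\to\infty}\|F_k\|=0$.

| Step | Shi Lei [5] | Jin et al [10] | This paper |
|---|---|---|---|
| Sufficient descent | yes | assumed | yes |
| Termination of backtracking | yes | yes | yes, uniformly |
| Distance inequality (10) | yes | yes | yes |
| Upper bound on $d_k$ | $C\Vert F_k\Vert$, from a Lipschitz constant | $C\Vert F_k\Vert$, assumed | (8), by algebra alone |
| Estimate of $\Vert x_{k+1}-x_k\Vert$ | yes | no | no |
| Limit lemma $\alpha_k\Vert d_k\Vert\to0$ | yes, proof referred to [4] | yes | no |
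| Analysis of the rejected step $\alpha_k/\rho$ | yes | yes | no |
| Convergent subsequences of $x_k$ and $d_k$ | no | yes | no |

Before the result of [10] can be applied to Algorithm 1, its hypothesis $\|d_k\|\leqslant C\|F_k\|$ must be checked. The verification in [5] uses the Lipschitz constant and the estimate of $\|x_{k+1}-x_k\|$. That route therefore involves all eight steps of Table 1, whereas our proof of Theorem 1 uses the first four.

Compactness has not disappeared: it supplies the boundedness and uniform continuity of $F$ on bounded sets. Our argument is thus finite-dimensional, and it gives no explicit rate of convergence.

## CONCLUSION

We have given a short proof that the spectral conjugate gradient method of [5] is globally convergent whenever $F$ is continuous and monotone on $\mathbb{R}^n$ and (1) has a solution. The simplification comes from using one uniform backtracking lemma twice: first to define the step-sizes, and then to keep them away from zero if the residuals stay away from zero. No Lipschitz constant is required.
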